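# A One-Step Proof of the Uniqueness of Potentials for Gibbs Random Fields of Second Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Flach and Schlesinger: under a rank condition on the domain, a homogeneously parametrised Gibbs Random Field of second order determines its potentials up to additive constants. The proof evaluates the energy on labellings that are constant outside one node, and needs no preliminary reduction to modular functions. We also show that the rank condition is necessary and that all sufficiently large rectangles satisfy it.

## 1 Introduction

**Motivation and goals.** Different Gibbs potentials may define the same probability distribution (p.d.). Before learned potentials can be interpreted or compared, one has to know how large this ambiguity is.

Flach and Schlesinger [3] meet this question when modelling shapes by Gibbs Random Fields (GRFs) in which all edges with the same difference vector share their potentials. They study the expressive power of these models experimentally. Their theorem, announced in [3, Remark 1] and proved in [3, Appendix A], says that only additive constants are ambiguous, provided the domain satisfies a rank condition. Our goal is to derive this theorem directly from the definition of the model, under the same hypothesis.

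**Related work.** Two kinds of argument are commonly used to compare Gibbs potentials.

*Arguments by equivalent transformations* move unary functions between edges and nodes. They go back to M. I. Schlesinger's work on the max-sum problem (see the review [7]). The proof in [3] is of this kind, and it is the only earlier proof of the theorem known to us. Its first step compares four labellings which differ in two adjacent nodes. This shows that the differences of the pairwise potentials are modular, so that they can be split into unary functions and the energy can be rewritten in terms of these. Its second step varies one node and applies the rank condition.

*Arguments by local comparison* read potentials off ratios of probabilities. Grimmett [6] and Besag [1] expand the energy around one constant reference labelling, where pairwise terms are found by changing two nodes. Derin and Elliott [2] change one node to obtain linear equations for parameter estimation. For models with many families of pairwise interactions (see Gimel'farb [5]), Freguglia and Garcia [4] fix one value of each potential as an identifiability constraint.

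**Contributions.** We show that the whole first step of the proof in [3] can be dropped. The rank condition and its use with a one-node variation are taken from [3], and constant reference labellings are classical. Our observation is that the two together give the theorem at once, if the reference label ranges over *all* labels.

Section 2 defines the model and contains the complete proof. Section 3 and Appendix A examine the rank condition itself and are not needed for that proof.

## 2 The model and its potentials

**Probability distribution.** We use the setting of [3]. Fix a finite domain $D\subset\mathbb Z^2$, a finite label set $K$ and a finite neighbourhood structure $A\subset\mathbb Z^2$ with $A\cap(-A)=\{0\}$. Put $A'=A\setminus\{0\}$. A parametrisation $u$ consists of a unary potential $u_0\colon K\to\mathbb R$ and pairwise potentials $u_a\colon K\times K\to\mathbb R$, $a\in A'$. The energy and the probability of a labelling $y\colon D\to K$ are

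$$
U(y)=\sum_{t\in D}u_0(y_t)+\sum_{a\in A'}\ \sum_{t:\ t,\,t+a\in D}u_a(y_t,y_{t+a}),
\qquad
p(y;u)=\frac{\exp U(y)}{Z(u)}, \tag{1}
$$

where $Z(u)$ is the normalising constant. Two parametrisations are *equivalent* if they give the same p.d. Adding a constant to any $u_a$ clearly gives an equivalent parametrisation.

**The rank condition.** Let $B=A\cup(-A)$, so that $|B|=2|A|-1$. For each node $t\in D$, the vector $z(t)\in\mathbb R^B$ records which neighbours of $t$ exist:

$$
z_b(t)=\begin{cases}1&\text{if } t+b\in D,\\ 0&\text{otherwise.}\end{cases} \tag{2}
$$

In particular, $z_0(t)=1$. The *rank condition* requires that the vectors $z(t)$, $t\in D$, span $\mathbb R^B$.

**Uniqueness of the potentials.** We can now state and prove the result.

**Theorem 1** (Flach and Schlesinger [3]). *Assume the rank condition. If $u$ and $\tilde u$ are equivalent, then $v_a=u_a-\tilde u_a$ is a constant function for every $a\in A$.*

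*Proof.* By (1), the energy $V=U-\tilde U$ of $v$ takes the same value $\log Z(u)-\log Z(\tilde u)$ on all labellings. For labels $k,m\in K$ define $w(k,m)\in\mathbb R^B$ by

$$
w_0=v_0(k),\qquad w_a=v_a(k,m),\qquad w_{-a}=v_a(m,k)\qquad(a\in A').
$$

Give the label $k$ to a node $t$ and the label $m$ to all other nodes. The terms of $V$ that involve the node $t$ add up to

$$
v_0(k)+\sum_{a\in A'}\bigl[z_a(t)\,v_a(k,m)+z_{-a}(t)\,v_a(m,k)\bigr]=\bigl\langle z(t),\,w(k,m)\bigr\rangle. \tag{3}
$$

Neither $V$ nor its remaining terms depend on $k$, so (3) does not depend on $k$. This holds for every $t$, and the vectors $z(t)$ span $\mathbb R^B$. Hence $w(k,m)$ does not depend on $k$. As $m$ is arbitrary, this says that $v_0$ is constant and that each $v_a$, $a\in A'$, depends on neither of its two arguments. ∎

*Remark 1.* In an arbitrary labelling, the effect of changing the node $t$ depends on the labels around it. The vector paired with $z(t)$ then varies with $t$, and the rank condition cannot be applied. In [3] this obstacle is removed by proving modularity. With constant surroundings it does not arise, because the same vector $w(k,m)$ appears at every node.

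*Remark 2.* The proof uses less than equivalence. It is enough that the two distributions are proportional on the set of labellings that are constant outside a single node.

## 3 Scope of the rank condition

**Necessity.** The hypothesis of Theorem 1 cannot be weakened.

**Proposition 1.** *Let $|K|\ge2$. If the rank condition fails, then every $u$ is equivalent to a parametrisation $u+v$ in which some $v_a$ is not constant.*

*Proof.* Choose a non-zero $c\in\mathbb R^B$ orthogonal to all $z(t)$, and a non-constant function $f\colon K\to\mathbb R$. Put

$$
v_0(k)=c_0f(k),\qquad v_a(k,k')=c_af(k)+c_{-a}f(k')\qquad(a\in A').
$$

Since $c\ne0$, one of these functions is not constant. Collecting the terms of the energy by nodes gives $V(y)=\sum_{t\in D}f(y_t)\langle z(t),c\rangle=0$ for all $y$. ∎

**Rectangular domains.** For the usual image domains, the condition holds as soon as the image is as large as the neighbourhood window.

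**Proposition 2.** *Let $D=\{1,\dots,n_1\}\times\{1,\dots,n_2\}$, let $d_1,d_2\ge0$ be integers, and suppose that $A$ is contained in*

$$
Q=\{b\in\mathbb Z^2 : |b_1|\le d_1,\ |b_2|\le d_2\}.
$$

*If $n_1\ge2d_1+1$ and $n_2\ge2d_2+1$, then the rank condition holds. If $B=Q$, these inequalities are also necessary.*

The proof is given in Appendix A. On such rectangles the potentials therefore become unique once each is normalised to sum to zero, as in [3], or has one value fixed, as in [4].

**Triangular domains.** The size of the domain alone is not sufficient. Take $A=\{0,(1,0),(0,1)\}$ and

$$
D=\{t\in\mathbb Z^2 : t_1,t_2\ge0,\ t_1+t_2\le n\}.
$$

Both $z_{(1,0)}(t)$ and $z_{(0,1)}(t)$ equal $1$ exactly when $t_1+t_2<n$, so the rank condition fails for every $n$. Explicitly, for any $f\colon K\to\mathbb R$ one may add $f(k)$ to $u_{(1,0)}(k,k')$ and subtract it from $u_{(0,1)}(k,k')$ without changing the energy.

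## 4 Conclusions

The uniqueness theorem of [3] follows from the single identity (3), which treats unary and pairwise potentials together. The four-labelling identity, the decomposition of modular functions and the rewriting of the energy are all unnecessary. For two or more labels, the rank condition characterises uniqueness exactly.

Proposition 2 covers the rectangular domains met in practice. It would be useful to have a geometric description of the admissible domains for a general neighbourhood structure.

## A The rank condition for rectangles

We prove Proposition 2, beginning with one dimension. For $s\in\{1,\dots,n\}$ let $\zeta(s)\in\mathbb R^{\{-d,\dots,d\}}$ be the indicator vector of those $j$ for which $1\le s+j\le n$.

Suppose that $n\ge2d+1$. For $0\le i\le d$, the vector $\zeta(1+i)$ is the indicator of $\{-i,\dots,d\}$, and $\zeta(n-i)$ is the indicator of $\{-d,\dots,i\}$. The unit vectors can therefore be written as

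$$
e_{-i}=\zeta(1+i)-\zeta(i),\qquad e_i=\zeta(n-i)-\zeta(n-i+1)\qquad(1\le i\le d)
$$

and $e_0=\zeta(1)-\sum_{i=1}^d e_i$. So the vectors $\zeta(s)$ span the whole space.

In two dimensions, let $\zeta^1$ and $\zeta^2$ be the vectors defined in this way for $(n_1,d_1)$ and $(n_2,d_2)$. By (2),

$$
z_b(t)=\zeta^1_{b_1}(t_1)\,\zeta^2_{b_2}(t_2)\qquad(b\in B).
$$

If both inequalities hold, the tensor products $\zeta^1(t_1)\otimes\zeta^2(t_2)$ span $\mathbb R^Q$. Their restrictions to $B\subset Q$ are the vectors $z(t)$, which consequently span $\mathbb R^B$.

Conversely, let $B=Q$ and, say, $n_1\le2d_1$. Some non-zero vector $\gamma$ of dimension $2d_1+1$ is orthogonal to the $n_1$ vectors $\zeta^1(s)$. Then $\gamma\otimes e_0$ is a non-zero vector of $\mathbb R^B$ orthogonal to every $z(t)$, and the rank condition fails. ∎
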